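# When Does Post-processing Increase Variance in Differential Privacy?

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private counts are commonly projected onto a feasible region before publication. The projection reduces the total error, but non-negativity constraints make it nonlinear, and it may move noise from many counts into one. This paper asks whether an individual count can end up with more variance than the noise it received. For the Laplace mechanism the answer is no, for every convex region and in every dimension. This guarantee has no slack: it fails once the other counts receive noise of a slightly larger scale. The variance of a linear query can increase, and the worst-case factor is exactly $32/27$. Gaussian noise is the only noise that protects all linear queries. Finally, for integer-valued noise, including the geometric and discrete Gaussian mechanisms, the variance of one count among $n$ can grow by a factor of order $\sqrt n$, and this order is tight.

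## 1 Introduction

Statistical agencies that adopt *differential privacy* [8] perturb their counts with independent noise. The perturbed counts can be negative and rarely add up, so they are replaced by the nearest point of a feasible region. This *projection* costs no privacy and, when the region is convex, never increases the total squared error. A county, however, is funded on the basis of its own count, and a guarantee on the total says little about that count.

Zhu, Van Hentenryck, and Fioretto [18] examined the concern that projections add bias and variance. They bounded the bias caused by non-negativity constraints. They also showed that one sum constraint on $n$ counts multiplies each variance by $1-1/n$, and they related the differences between such factors to fairness. Their variance analysis concerns a linear projection. Under non-negativity constraints, a count absorbs noise from the others in a way that depends on which constraints are active. This raises the question of whether a count can leave the projection with more variance than it had on entry.

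The main contribution of this paper is to answer this question for the Laplace mechanism: *no projection onto a convex region increases the variance of any count* (Theorem 1). The paper also shows how far this guarantee extends. Table 1 reports the worst-case ratio between the variances after and before projection. All lower bounds use only linear equations and non-negativity constraints, as in [18].

| Noise | One count | Linear query |
|---|---|---|
| Gaussian | $1$ (classical) | $1$ (classical) |
| Laplace, previous bound | $\le 2$ | $\le 2$ |
| Laplace | $1$ (Theorem 1) | $32/27$ (Theorems 2 and 3) |
| Any non-Gaussian law | $>1$ if $C_P>2\sigma^2$ (Theorem 4) | $>1$ (Theorem 3) |
| Integer-valued, $n$ counts | $\Theta(\sqrt n)$ (Theorem 5) | $\Theta(\sqrt n)$ (Theorem 5) |

*Table 1: Worst-case variance inflation. Here $\sigma^2$ is the variance of the noise and $C_P$ is its Poincaré constant. The Laplace law has $C_P=2\sigma^2$.*

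## 2 Related Work

Least-squares consistency for hierarchical counts was studied by Hay et al. [12], and linear invariants by Gao et al. [10]. These estimators are linear, so their variances are explicit. Theoretical work on non-negativity has focused on bias [18, 19] and mean squared error. In particular, Abowd et al. [1] proved that non-negative consistent releases must inflate the squared error of some queries. Kenny et al. [14] measured the bias and noise of the 2020 Census algorithm [2] empirically. Hillebrand et al. [13] studied the variance of debiasing, a different form of post-processing. In statistics, the analysis of projections centers on the total error [7].

The best previous general bound appears to be the one given by the Poincaré inequality. It settles the Gaussian case and yields a factor of $2$ for Laplace noise [4]. It cannot yield a factor of $1$ for any non-Gaussian law, by a theorem of Borovkov and Utev [5].

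Two ideas in Section 6 come from concentration of measure. The first is to lift a one-dimensional test function through the central limit theorem, as in Gozlan et al. [11]. The second is the classical fact that Lipschitz functions of discrete variables can have variance of order $\sqrt n$ [16]; see [9] for recent variance bounds on product spaces. What Section 6 adds is that projections can produce these effects.

## 3 Preliminaries: Differential Privacy and Variance Inequalities

A mechanism $\mathcal M$ is $\epsilon$-differentially private if $\Pr[\mathcal M(D)\in O]\le e^{\epsilon}\Pr[\mathcal M(D')\in O]$ for all events $O$ and neighboring data sets $D,D'$. Let $\mathrm{Lap}(\lambda)$ be the law with density $e^{-|t|/\lambda}/(2\lambda)$, whose variance is $2\lambda^2$. Adding $\mathrm{Lap}(\lambda)^n$ noise to a query of $\ell_1$-sensitivity $\lambda\epsilon$ is $\epsilon$-differentially private, and data-independent post-processing preserves this property [8].

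The analysis uses two known facts.

**Fact 1 (Poincaré inequality [4, 15]).** *If $Y\sim\mathrm{Lap}(\lambda)^n$ and $g$ is locally Lipschitz with $\mathbb E g(Y)^2<\infty$, then*
$$\operatorname{Var} g(Y)\le 4\lambda^2\,\mathbb E\|\nabla g(Y)\|^2 .$$
*For $Y\sim N(0,\sigma^2I)$, the same holds with $\sigma^2$ in place of $4\lambda^2$.*

**Fact 2.** *Let $T\sim \mathrm{Lap}(1)$ and $\tau(t)=1+|t|$. For Lipschitz $\varphi$, with all functions evaluated at $T$,*
$$\mathbb E[T\varphi]=\mathbb E[\tau\varphi'],\qquad \mathbb E[(\tau-2)\varphi]=\mathbb E[T\varphi'],\qquad \operatorname{Var}\varphi\le \mathbb E[\tau\varphi'^2].$$

The two identities are integrations by parts, since the density $p$ of $T$ satisfies $(\tau p)'=-tp$ and $(tp)'=(2-\tau)p$. The inequality is due to Cacoullos [6].

Let $\mathcal G$ be the class of smooth functions $g:\mathbb R\to\mathbb R$ such that $g''$ has compact support. The *Poincaré constant* $C_P(\mu)\in[0,\infty]$ of a law $\mu$ is the infimum of the constants $C$ such that $\operatorname{Var}_\mu g\le C\,\mathbb E_\mu g'^2$ for all $g\in\mathcal G$. The constant in Fact 1 is optimal, so $C_P(\mathrm{Lap}(\lambda))=4\lambda^2$. This is seen by approximating $\operatorname{sgn}(t)(e^{k|t|/\lambda}-1)$ and letting $k\uparrow 1/2$.

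## 4 Settings and Goal

The true data $x\in\mathbb R^n$ lies in a public closed convex set $\mathcal K$. The noisy data is $\tilde x=x+\eta$. Unless stated otherwise, the entries of $\eta$ are independent with a common law $\mu$ of mean zero and variance $\sigma^2\in(0,\infty)$. Vector norms are Euclidean, and matrix norms are operator norms.

### Projection Operators

The released data is
$$\hat x=\Pi_{\mathcal K}(\tilde x)=\arg\min_{v\in\mathcal K}\|v-\tilde x\|.$$
The main example is the program of [18] with feasible region
$$\mathcal K=\{v\in\mathbb R^n : Av=b,\ v\ge 0\}.\tag{$P_+$}$$
An *instance* of $(P_+)$ is such a region together with true data $x\in\mathcal K$. The goal is to evaluate
$$\kappa_1(\mu,n)=\sup\frac{\operatorname{Var}\hat x_i}{\sigma^2},\qquad \kappa_*(\mu,n)=\sup\frac{\operatorname{Var}\langle q,\hat x\rangle}{\sigma^2},$$
where the suprema range over instances of dimension $n$, indices $i$, and unit vectors $q$. Their suprema over $n$ are denoted by $\kappa_1(\mu)$ and $\kappa_*(\mu)$.

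The upper bounds hold for every closed convex $\mathcal K$ and use only the following property.

**Lemma 1.** *For a unit vector $q$, the function $f(y)=\langle q,\Pi_{\mathcal K}(x+y)-x\rangle$ is 1-Lipschitz and satisfies $\|\nabla f\|^2\le\langle q,\nabla f\rangle$ almost everywhere.*

*Proof.* Both $\Pi_{\mathcal K}$ and the reflection $2\Pi_{\mathcal K}-\mathrm{Id}$ are 1-Lipschitz [3, Chapter 4]. Hence $\|2\nabla f-q\|^2\le1$ almost everywhere. Expanding the square gives the claim. ∎

## 5 Analysis of Variance under the Laplace Mechanism

By scaling, the proofs in this section take $\lambda=1$.

### 5.1 Variance of a Single Count

Write the noise as $(T,Y)$, where $T=\eta_i$ and $Y$ collects the other entries. Let $f(T,Y)=\hat x_i-x_i$, and let $u(t,y)=t-f(t,y)$ be the correction that the projection subtracts from the noisy count. Lemma 1 with $q=e_i$ gives $\|\nabla u\|^2\le\partial_t u$. With $R=\partial_t u$, this reads
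$$0\le R\le 1,\qquad \|\nabla_y u\|^2\le R-R^2.\tag{1}$$
In words, a count can absorb noise from the others only where it sheds some of its own.

Let $\mathbb E_Y$ denote expectation over $Y$ at fixed $t$. Define
$$m=\mathbb E_Yu,\qquad W=u-m,\qquad r=\mathbb E_YR,$$
$$V=\mathbb E_YW^2,\qquad M=\mathbb E_YW^3,\qquad C=\operatorname{Cov}_Y(W^2,R).$$
Since $|W|\le\|y\|+\mathbb E\|Y\|$ and $|\partial_tW|\le1$, the functions $m,V,M$ are Lipschitz in $t$. For almost every $t$,
$$m'=r,\qquad V'=2\,\mathbb E_Y[WR],\qquad M'=3C.\tag{2}$$
Fact 2 gives $\operatorname{Cov}(T,u)=\mathbb E[\tau r]$, and $\operatorname{Var}u=\mathbb EV+\operatorname{Var}m(T)$. Therefore
$$2-\operatorname{Var}f=\mathbb E[2\tau r-V]-\operatorname{Var}m(T).\tag{3}$$

Fact 1 and (1) give $V\le4r$. This does not make (3) non-negative, because $2\tau(t)<4$ for $|t|<1$. The proof therefore compares different values of $t$ through (2), and applies the Poincaré inequality to quadratic functions of $W$. Define
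$$
\begin{aligned}
Q_{11}&=4\,\mathbb E_Y[R-R^2]-V,\\
Q_{12}&=8\,\mathbb E_Y[W(R-R^2)]-M,\\
Q_{22}&=16\,\mathbb E_Y[W^2(R-R^2)]-\operatorname{Var}_Y(W^2).
\end{aligned}
$$
Applying Fact 1 to $\alpha W+\beta W^2$ and using (1) shows that, for almost every $t$,
$$\alpha^2Q_{11}+2\alpha\beta Q_{12}+\beta^2Q_{22}\ge0\qquad\text{for all }\alpha,\beta\in\mathbb R.\tag{4}$$

The first lemma reduces the problem to an inequality at fixed $t$.

**Lemma 2.** *One has $2-\operatorname{Var}f\ge\mathbb E[\tau H]$, where*
$$H=2\,\mathbb E_YR^2-r^2-\big|\mathbb E_Y[WR^2]\big|+\tfrac38C-\tfrac1{72}Q_{22}.$$

*Proof.* Fact 2 and (2) give
$$\mathbb EV=\tfrac12\mathbb E[\tau V]-\mathbb E\big[T\,\mathbb E_Y[WR]\big],\qquad \mathbb E[TM]=3\,\mathbb E[\tau C],\qquad \operatorname{Var}m(T)\le\mathbb E[\tau r^2].$$
The definitions of $Q_{11}$ and $Q_{12}$ give
$$2r-\tfrac12V=\tfrac12Q_{11}+2\,\mathbb E_YR^2,\qquad \mathbb E_Y[WR]=\tfrac18Q_{12}+\mathbb E_Y[WR^2]+\tfrac18M.$$
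Substitute these relations into (3), and write $\theta=T/\tau(T)\in(-1,1)$. Then
$$2-\operatorname{Var}f\ge\mathbb E\Big[\tau\Big(\tfrac12Q_{11}+\tfrac\theta8Q_{12}+2\,\mathbb E_YR^2+\theta\,\mathbb E_Y[WR^2]+\tfrac38C-r^2\Big)\Big].$$
Inequality (4) implies $Q_{22}\ge0$. With $(\alpha,\beta)=(1,\theta/8)$, it also implies
$$\tfrac12Q_{11}+\tfrac\theta8Q_{12}\ge-\tfrac{\theta^2}{128}Q_{22}\ge-\tfrac1{72}Q_{22}.$$
The claim follows since $|\theta|\le 1$. ∎

The second lemma proves the required inequality.

**Lemma 3.** *For almost every $t$, $H\ge r^2/45$.*

*Proof.* Let $s^2=\operatorname{Var}_YR$ and $X^2=\mathbb E_Y[W^2R^2]$, with $s,X\ge0$. Since $\mathbb E_Y[W^2R]=C+rV$, expanding $Q_{22}$ yields
$$H=2s^2+r^2+\frac{\operatorname{Var}_Y(W^2)+11C}{72}-\frac29rV+\frac29X^2-\big|\mathbb E_Y[WR^2]\big|.$$
The terms are bounded as follows.

1. Since $\operatorname{Var}_Y(W^2+\frac{11}2R)\ge0$, one has $\operatorname{Var}_Y(W^2)+11C\ge-\frac{121}4s^2$.
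2. Since $Q_{11}\ge0$, one has $V\le4(r-r^2-s^2)\le4r(1-r)$.
3. Since $\mathbb E_YW=0$, one has $\mathbb E_Y[WR^2]=\mathbb E_Y[WR(R-r)]+r\,\mathbb E_Y[W(R-r)]$. By Cauchy–Schwarz, its absolute value is at most $Xs+2rs\sqrt{r(1-r)}$.
4. Completing the square gives $\frac29X^2-Xs\ge-\frac98s^2$.

Because $2-\frac{121}{288}-\frac98=\frac{131}{288}\ge\frac49$, these bounds combine to give
$$9H\ge(4+8r)s^2-18rs\sqrt{r(1-r)}+(1+8r)r^2.$$
Minimizing the right-hand side over $s$ gives
$$9H\ge r^2\left(1+8r-\frac{81r(1-r)}{4+8r}\right)=r^2\,\frac{145r^2-41r+4}{4+8r}.$$
The last fraction is at least $1/5$ exactly when $725r^2-213r+16\ge0$. This always holds, since $213^2=45369<46400=4\cdot725\cdot16$. ∎

The two lemmas give the main result of the paper.

**Theorem 1.** *Let $\mathcal K$ be closed and convex, and let $\eta\sim\mathrm{Lap}(\lambda)^n$. For every $i$,*
$$\operatorname{Var}\hat x_i\le2\lambda^2\left(1-\frac{(1-\gamma_i)^2}{45}\right)\le 2\lambda^2,\qquad\text{where }\gamma_i=\frac{\operatorname{Cov}(\hat x_i,\tilde x_i)}{2\lambda^2}.$$
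*Moreover, $\operatorname{Var}\hat x_i=2\lambda^2$ only if $\hat x_i=\tilde x_i$ almost surely.*

*Proof.* One has $\mathbb E\tau=2$ and $\mathbb E[\tau r]=\operatorname{Cov}(T,u)=2(1-\gamma_i)$. By Lemmas 2 and 3 and Cauchy–Schwarz,
$$2-\operatorname{Var}f\ge\frac{\mathbb E[\tau r^2]}{45}\ge\frac{(\mathbb E[\tau r])^2}{90}=\frac{2(1-\gamma_i)^2}{45}.$$
If $\operatorname{Var}f=2$, then $R=0$ almost everywhere, so $u$ is constant by (1). The constant is $u(0,0)=0$, because $x\in\mathcal K$. ∎

The guarantee extends to unequal privacy budgets when the projection uses inverse-variance weights.

**Corollary 1.** *Let the $\eta_j\sim\mathrm{Lap}(\lambda_j)$ be independent, and let $\hat x$ minimize $\sum_j(v_j-\tilde x_j)^2/\lambda_j^2$ over $\mathcal K$. Then $\operatorname{Var}\hat x_i\le2\lambda_i^2$, and hence*
$$\mathbb E(\hat x_i-x_i)^2\le\mathbb E(\tilde x_i-x_i)^2+(\mathbb E\hat x_i-x_i)^2.$$

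*Proof.* Divide coordinate $j$ by $\lambda_j$ and apply Theorem 1. ∎

Corollary 1 covers the non-negative least-squares baseline of [1], where $\mathcal K$ is the cone of query answers on non-negative histograms. In the experiments of [1], that baseline multiplies the squared error of a measured total several times over. The corollary shows that variance is never the cause: any excess over the error of the noisy measurement is at most the squared bias.

### 5.2 Variance of a Linear Query

Users also combine released counts. The next theorem bounds the variance of any such combination.

**Theorem 2.** *Let $\mathcal K$ be closed and convex, and let $\eta\sim\mathrm{Lap}(\lambda)^n$. For every $q\in\mathbb R^n$,*
$$\operatorname{Var}\langle q,\hat x\rangle\le\tfrac{32}{27}\operatorname{Var}\langle q,\tilde x\rangle .$$

*Proof.* Let $\|q\|=1$, and let $f$ be as in Lemma 1. Define
$$h_*(t)=\tfrac83\operatorname{sgn}(t)\big(e^{|t|/4}-1\big),\qquad F(y)=\sum_jq_jh_*(y_j).$$
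Since $\mathbb Ee^{k|T|}=1/(1-k)$ for $k<1$,
$$\mathbb Eh_*=0,\qquad \mathbb Eh_*^2=\tfrac{64}{27},\qquad\mathbb Eh_*'=\mathbb Eh_*'^2=\tfrac89.\tag{5}$$
The Laplace density $p$ satisfies $h_*p=-\frac{16}3\big((h_*'-\frac12)p\big)'$. Integrating by parts in each coordinate gives
$$\operatorname{Cov}(f,F)=\tfrac{16}3\,\mathbb E\langle\nabla f,\nabla F-\tfrac12q\rangle.$$
Since $4\le\frac{16}3$, Fact 1 gives $\operatorname{Var}(f-F)\le\frac{16}3\mathbb E\|\nabla f-\nabla F\|^2$. When both sides are expanded, the terms in $\langle\nabla f,\nabla F\rangle$ cancel, leaving
$$\operatorname{Var}f\le\tfrac{16}3\,\mathbb E\big[\|\nabla f\|^2-\langle q,\nabla f\rangle\big]+\tfrac{16}3\cdot\tfrac89-\tfrac{64}{27}.$$
The expectation is non-positive by Lemma 1, so $\operatorname{Var}f\le\frac{64}{27}=\frac{32}{27}\cdot2$. ∎

## 6 Analysis of Worst-Case Projections

This section constructs instances of $(P_+)$ with large variance. It repeatedly uses the *lower semicontinuity* of the variance: if $Z_k\to Z$ in distribution, then $\liminf\operatorname{Var}Z_k\ge\operatorname{Var}Z$. This follows from Fatou's lemma applied to $\frac12(Z_k-Z_k')^2$, where $Z_k'$ is an independent copy of $Z_k$.

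### 6.1 Construction of Feasible Regions

The first lemma shows that $(P_+)$ can simulate inequality constraints, even though its slack variables also receive noise.

**Lemma 4.** *Let $L=\{v\in\mathbb R^n:v\ge0,\ Bv\le c\}$, where $B$ has $k$ rows, and let $x\in L$. There is a sequence of instances of $(P_+)$ of dimension $n+k$ whose first $n$ outputs converge to $\Pi_L(x+\xi)$, for every value $(\xi,\xi')\in\mathbb R^n\times\mathbb R^k$ of the noise.*

*Proof.* For $\nu>0$, take the region $\{(v,z)\ge0:z=\nu(c-Bv)\}$ with true data $(x,\nu(c-Bx))$. The first $n$ outputs minimize
$$\|v-x-\xi\|^2+\|\nu B(v-x)+\xi'\|^2$$
over $L$. Comparison with $v=x$ confines the minimizers to a ball that does not depend on $\nu$. On this ball, the objective converges uniformly as $\nu\to0$ to $\|v-x-\xi\|^2+\|\xi'\|^2$, whose unique minimizer over $L$ is $\Pi_L(x+\xi)$. ∎

The second lemma shows that $(P_+)$ can simulate the gradient of a smooth convex function.

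**Lemma 5.** *Let $\Phi:\mathbb R^n\to\mathbb R$ be smooth with $dI\preceq\nabla^2\Phi\preceq I$ for some $d>0$. Let $\xi$ be a square-integrable random vector, let $q\in\mathbb R^n$, and let $\ell<\operatorname{Var}\langle q,\nabla\Phi(\xi)\rangle$. Then some instance of $(P_+)$ satisfies $\operatorname{Var}\langle(q,0),\hat x\rangle>\ell$, when its first $n$ coordinates receive the noise $\xi$ and the others receive independent noise of law $\mu$.*

*Proof.* Let $\Phi^*$ be the convex conjugate of $\Phi$. The function $\psi=\Phi^*-\frac12\|\cdot\|^2$ is finite, smooth, and convex, because $\nabla^2\Phi^*\succeq I$. For $\theta>0$, let $v(\theta)$ minimize $\frac12\|v-\xi\|^2+\theta\psi(v)$. Then $v(\theta)$ is continuous in $\theta$, and $v(1)=\nabla\Phi(\xi)$.

Consider the closed convex set
$$\mathcal K_N=\big\{(v,v')\in\mathbb R^n\times\mathbb R^N:\ \psi(v)+\tfrac12\|v'\|^2-\tfrac18N\sigma^2\le0\big\}.$$
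For large $N$ it contains the origin, which serves as the true data. Let $\xi'\sim\mu^N$. If the constraint is tight at the point $(v(\theta),\xi'/(1+\theta))$, then this point is $\Pi_{\mathcal K_N}(\xi,\xi')$, with Lagrange multiplier $\theta$.

By the strong law of large numbers, the constraint function at this point, divided by $N$, tends almost surely to
$$\frac{\sigma^2}{2(1+\theta)^2}-\frac{\sigma^2}8 .$$
The limit changes sign at $\theta=1$. By the intermediate value theorem, the constraint is therefore tight at some $\theta_N\to1$. Hence the first $n$ outputs tend to $\nabla\Phi(\xi)$, and lower semicontinuity gives an $N$ for which the variance of the query exceeds $\ell$.

Next, take increasing polytopes $L_j\subseteq\mathcal K_N$ that contain the origin and have dense union in $\mathcal K_N$. For every $y$,
$$\|\Pi_{L_j}y-\Pi_{\mathcal K_N}y\|^2\le\operatorname{dist}(y,L_j)^2-\operatorname{dist}(y,\mathcal K_N)^2\to0 .$$
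So the variance exceeds $\ell$ for some $L_j$. Translate this polytope and the true data into the non-negative orthant, and conclude by Lemma 4 and lower semicontinuity. ∎

The third lemma collects small nonlinear contributions from many counts into one output.

**Lemma 6.**

*(a) Suppose that one count receives noise of variance $\sigma_0^2<\infty$ and all others receive independent noise of law $\mu$. Let $a\in(0,1)$ and $g\in\mathcal G$ satisfy $\mathbb E_\mu g'^2<a(1-a)$. Then the supremum of the variance of this count over instances of $(P_+)$ is at least $a^2\sigma_0^2+\operatorname{Var}_\mu g$.*

*(b) If $h\in\mathcal G$ and $\mathbb E_\mu h'^2<\mathbb E_\mu h'$, then $\sigma^2\kappa_*(\mu)\ge\operatorname{Var}_\mu h$.*

*Proof.* In case (a), use coordinates $y_0,\dots,y_n$, where $y_0$ is the distinguished count, and let $q=e_0$. In case (b), use coordinates $y_1,\dots,y_n$ and let $q=n^{-1/2}(1,\dots,1)$. In that case also set $a=\mathbb Eh'$ and $g(t)=h(t)-at$, so that $a\in(0,1)$, $\mathbb Eg'=0$, and $\mathbb Eg'^2<a(1-a)$.

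In both cases, subtract a constant so that $\mathbb Eg=0$, and define
$$t=\langle q,y\rangle,\qquad S=n^{-1/2}\sum_{j=1}^ng(y_j),\qquad U=(U_1,U_2)=\big(\langle q,\nabla S\rangle,\ \|\nabla S\|^2\big).$$
The derivatives of $g$ are bounded. Hence, uniformly in $y$, $\nabla S$ has norm $O(1)$, while $\nabla^2S$, $\nabla U_k$, and $\nabla^2U_k$ have norm $O(n^{-1/2})$. By the law of large numbers, $U(\eta)\to(0,\mathbb Eg'^2)$ in probability.

*Cutoffs.* Fix $\beta$ with $\mathbb Eg'^2<\beta<a(1-a)$, and let $\delta\in(0,1)$. Let $\zeta:\mathbb R^2\to[0,1]$ be smooth, supported in $(-\delta,\delta)\times(-\beta,\beta)$, and equal to $1$ near $(0,\mathbb Eg'^2)$. Fix a smooth $\omega:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Set
$$\chi(t,s)=\omega\big(\delta\log(1+t^2+s^2)\big),\qquad\Xi(t,s)=ts\,\chi(t,s).$$
The function $\Xi$ has compact support. For $k=1,2$, the $k$-th derivatives of $\chi$ are $O\big(\delta(1+t^2+s^2)^{-k/2}\big)$. Therefore, uniformly on $\mathbb R^2$,
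$$\nabla^2\Xi=\chi\begin{pmatrix}0&1\\1&0\end{pmatrix}+O(\delta).$$

*Convexity.* Define
$$\Phi(y)=\frac a2t^2+\frac{1-a}2\big(\|y\|^2-t^2\big)+\Xi(t,S)\,\zeta(U).$$
By the chain rule, uniformly in $y$,
$$\nabla^2\Phi=a\,qq^\top+(1-a)(I-qq^\top)+qz^\top+zq^\top+O(\delta)+O_\delta(n^{-1/2}),$$
where $z=\chi(t,S)\,\zeta(U)\,(\nabla S-U_1q)$. The vector $z$ is orthogonal to $q$, and $\|z\|^2\le\beta$ by the choice of $\zeta$.

The eigenvalues of the main term are $1-a$ and those of
$$\begin{pmatrix}a&\|z\|\\ \|z\|&1-a\end{pmatrix}.$$
This matrix has trace $1$ and determinant at least $d=a(1-a)-\beta>0$. All eigenvalues of the main term thus lie in $[d,1-d]$. Consequently, Lemma 5 applies to $\Phi$ when $\delta$ is small and $n$ is large in terms of $\delta$.

*Variance.* Differentiation in the direction $q$ gives
$$\langle q,\nabla\Phi\rangle=at+\zeta(U)\big(\partial_t\Xi(t,S)+U_1\,\partial_s\Xi(t,S)\big)+O_\delta(n^{-1/2}).$$
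By the central limit theorem, the pair $(t,S)$ evaluated at $\eta$ converges in distribution to a pair $(t_\infty,S_\infty)$. In case (a), its entries are independent with variances $\sigma_0^2$ and $\operatorname{Var}g$. In case (b), it is Gaussian with the covariance matrix of $(\eta_1,g(\eta_1))$.

By Slutsky's theorem, $\langle q,\nabla\Phi(\eta)\rangle$ converges in distribution to $at_\infty+\partial_t\Xi(t_\infty,S_\infty)$. As $\delta\to0$, this variable tends pointwise to $at_\infty+S_\infty$, whose variance is the claimed value in both cases. Lower semicontinuity and Lemma 5 finish the proof. ∎

### 6.2 Tightness of the Laplace Bounds

The next theorem shows that the constant of Theorem 2 is exact, and that some inflation occurs for every non-Gaussian noise.

**Theorem 3.** *The Laplace law satisfies $\kappa_1=1$ and $\kappa_*=32/27$. A law $\mu$ satisfies $\kappa_*(\mu)=1$ if it is Gaussian, and $\kappa_*(\mu)>1$ otherwise.*

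*Proof.* Lemma 6(a) with $g=0$ and $a\uparrow1$ gives $\kappa_*\ge\kappa_1\ge1$ for every law. Theorem 1 then gives $\kappa_1=1$ for the Laplace law, and Fact 1 gives $\kappa_*=1$ for the Gaussian law.

Let $\mu=\mathrm{Lap}(1)$ and $c\in(0,1)$. By (5), the function $h=ch_*$ satisfies $\mathbb Eh'^2<\mathbb Eh'$. Truncation and mollification approximate $h$ and $h'$ in $L^2(\mu)$ by functions of $\mathcal G$ and their derivatives. Lemma 6(b) thus gives $2\kappa_*\ge\frac{64}{27}c^2$. Letting $c\uparrow1$ matches Theorem 2.

Now suppose that $\mu$ is not Gaussian. By Stein's characterization of the Gaussian law [17], some smooth compactly supported $\varphi$ has $\mathbb E[\eta_1\varphi(\eta_1)]\ne\sigma^2\mathbb E\varphi'$. After changing the sign of $\varphi$ if needed, choose $c$ with
$$\mathbb E\varphi'<c<\mathbb E[\eta_1\varphi(\eta_1)]/\sigma^2.$$
The function $h(t)=(1-c\delta)t+\delta\varphi(t)$ satisfies
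$$\mathbb E[h'-h'^2]=\delta(c-\mathbb E\varphi')+O(\delta^2),\qquad\operatorname{Var}h=\sigma^2+2\delta\big(\mathbb E[\eta_1\varphi(\eta_1)]-c\sigma^2\big)+O(\delta^2).$$
For small $\delta>0$, Lemma 6(b) gives $\kappa_*(\mu)>1$. ∎

The following theorem shows that Laplace noise is a boundary case for single counts.

**Theorem 4.** *Suppose that one count receives noise of variance $\sigma_0^2\in(0,\infty)$ and all others receive independent noise of law $\mu$. If $\rho=C_P(\mu)/\sigma_0^2>2$, then the supremum of the variance of this count over instances of $(P_+)$ is at least*
$$\frac{\rho^2}{4(\rho-1)}\,\sigma_0^2>\sigma_0^2 .$$
*The supremum is infinite if $\rho=\infty$.*

*Proof.* Fix $\rho'\in(2,\rho)$, and let $a=\rho'/(2\rho'-2)\in(0,1)$. Some $g\in\mathcal G$ satisfies $\operatorname{Var}g>\rho'\sigma_0^2\,\mathbb Eg'^2$. Multiply $g$ by a constant so that
$$\mathbb Eg'^2<a(1-a)<\frac{\operatorname{Var}g}{\rho'\sigma_0^2}.$$
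Lemma 6(a) gives the lower bound $\sigma_0^2\big(a^2+\rho'a(1-a)\big)=\sigma_0^2\rho'^2/(4\rho'-4)$. Let $\rho'\uparrow\rho$. ∎

In particular, $\kappa_1(\mu)=1$ requires $C_P(\mu)\le2\sigma^2$, and the Laplace law meets this condition with equality. This also determines how counts with different privacy budgets should be weighted.

**Corollary 2.** *Let two groups of counts receive independent Laplace noise of scales $\lambda$ and $\lambda'$, and let the least-squares objective give them positive weights $w$ and $w'$. The weighted projection increases the variance of no count, for all group sizes and all instances of $(P_+)$, if and only if $w\lambda^2=w'\lambda'^2$.*

*Proof.* Multiplying each coordinate by the square root of its weight preserves the form of $(P_+)$ and reduces the claim to $w=w'=1$. If $\lambda=\lambda'$, Theorem 1 applies. If $\lambda<\lambda'$, take one count in the first group and apply Theorem 4 with $\rho=2\lambda'^2/\lambda^2>2$. The case $\lambda>\lambda'$ is symmetric. ∎

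This bears on fairness. An agency may measure one community more accurately in order to protect it from noise. However small that advantage is, there is an instance in which an unweighted projection makes this count more variable than its measurement. Inverse-variance weights are the only weights that rule this out.

### 6.3 Integer-Valued Noise

Deployed systems often use the double-sided geometric law, as in the experiments of [18], or the discrete Gaussian law, as in the 2020 Census [2]. For linear projections, the variance ratio does not depend on the noise law. For $(P_+)$, discreteness changes its order of growth.

**Theorem 5.** *Let $\mu$ be supported on the integers, with fourth moment $m_4<\infty$. There is a constant $c_\mu>0$ such that, for all large $n$,*
$$c_\mu\sqrt n\le\kappa_1(\mu,n)\le\kappa_*(\mu,n)\le\frac{\sqrt{2m_4\,n}}{\sigma^2}.$$

*Proof. Lower bound.* Since $\mu$ is centered and non-degenerate, $p=\Pr(\eta_1\ge1)$ lies in $(0,1)$. Let $k=\lfloor n/2\rfloor-1$ and $c=k^{1/4}$. Take the true data $0$ in the polyhedron
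$$L=\Big\{(v_0,\dots,v_k)\ge0:\quad v_j\le\tfrac12\ \ (1\le j\le k),\quad\sum_{j=1}^kv_j-cv_0\le\tfrac12pk\Big\}.$$
With a multiplier $\theta\ge0$ for the last constraint, the Lagrangian is minimized at
$$v_0=(\eta_0+c\theta)_+,\qquad v_j=\min\{(\eta_j-\theta)_+,\tfrac12\}.$$
This point is the projection whenever it satisfies the last constraint, with equality if $\theta>0$.

Because $\eta_j$ is an integer, $v_j=\frac12\mathbf 1\{\eta_j\ge1\}$ for every $\theta\in[0,\frac12]$. In this range only $v_0$ responds to the last constraint, which reads
$$\Delta\le cv_0,\qquad\text{where }\Delta=\tfrac12\sum_{j=1}^k\big(\mathbf 1\{\eta_j\ge1\}-p\big).$$
Consider two events.

- On $E_1=\{|\eta_0|\le c/16,\ \Delta\le0\}$, the multiplier $\theta=0$ is valid, and $v_0\le c/16$.
- On $E_2=\{|\eta_0|\le c/16,\ c^2/8\le\Delta\le c^2/4\}$, the multiplier $\theta=\Delta/c^2-\eta_0/c\in(0,\frac12)$ is valid, and $v_0=\Delta/c\ge c/8$.

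By the central limit theorem, $\Delta/c^2$ converges in distribution to $N(0,p(1-p)/4)$. Both probabilities therefore have positive limits, and
$$\operatorname{Var}v_0\ge\Pr(E_1)\Pr(E_2)\,\frac{\sqrt k}{256}.$$
By Lemma 4 and lower semicontinuity, an instance of $(P_+)$ of dimension $2k+2$ attains at least half of this variance. If $n$ is odd, add one coordinate constrained to zero.

*Upper bound.* Let $f$ be as in Lemma 1. On $\mathbb Z^n$, define the metric
$$D(y,y')=\sum_j2(y_j^2+y_j'^2)\,\mathbf 1\{y_j\ne y_j'\}\ \ge\ \|y-y'\|^2 .$$
For $\alpha>0$, set $f_\alpha(y)=\inf_{y'\in\mathbb Z^n}\{f(y')+\alpha D(y,y')\}$. Since $f$ is 1-Lipschitz, $0\le f-f_\alpha\le1/(4\alpha)$. The standard deviation of $f-f_\alpha$ is thus at most $1/(8\alpha)$.

The function $f_\alpha$ is $\alpha$-Lipschitz for $D$. With $\eta_1'$ an independent copy of $\eta_1$, the Efron–Stein inequality gives
$$\operatorname{Var}f_\alpha\le\tfrac n2\cdot4\alpha^2\,\mathbb E(\eta_1^2+\eta_1'^2)^2\le8n\alpha^2m_4 .$$
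Hence $\sqrt{\operatorname{Var}f}\le\alpha\sqrt{8nm_4}+1/(8\alpha)$. Optimizing over $\alpha$ yields $\operatorname{Var}f\le\sqrt{2m_4n}$. ∎

This effect needs many counts relative to the noise scale. Let $Z,Z'$ be independent exponential variables of mean $\lambda$. Then $Z-Z'$ is Laplace, $\lfloor Z\rfloor-\lfloor Z'\rfloor$ is double-sided geometric, and the two differ by less than $1$. Theorem 1 and the Lipschitz property therefore give $\operatorname{Var}\hat x_i\le(\sqrt2\lambda+\sqrt n)^2$ for geometric noise. This is close to $2\lambda^2$ when $n\ll\lambda^2$.

## 7 Conclusion

This paper asked whether projecting noisy data onto a feasible region can make an individual count more variable. Under the Laplace mechanism it cannot, so any increase in the squared error of a count comes from bias. The guarantee fails under any mismatch between noise scales and weights. It weakens by exactly $32/27$ for linear queries, and by a factor of order $\sqrt n$ for integer-valued noise.

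The lower bounds use constructed feasible regions with real-valued data, and they do not show that inflation occurs on a census hierarchy. The upper bounds concern one projection, and they do not cover sequences of projections or integer rounding. These settings remain open, as does the question of whether $C_P(\mu)\le2\sigma^2$ suffices for $\kappa_1(\mu)=1$.
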